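# Subcubic Evaluation Complexity for Fenchel-type Duality in Discrete Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a Las Vegas algorithm that solves the submodular flow problem with an M-convex cost function using a subcubic number of function evaluations. The cost function is integer-valued, has a bounded effective domain, and is given by an evaluation oracle and one point of that domain. If the problem has an optimal solution, the algorithm finds one with $n^{3-1/48000}$ expected evaluations, up to a factor polylogarithmic in the size of the network and in the numerical data. Here $n$ is the number of vertices. The remaining work takes expected polynomial time. The algorithm learns a preconditioner for the potentials from randomly perturbed problems.

## 1 Introduction

Submodular flows with M-convex costs are the algorithmic form of the Fenchel-type duality in discrete convex analysis [11]. This paper asks how often an algorithm must evaluate the cost function.

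Let $V$ be a set of $n$ elements. We write $\chi_v$ and $\chi_X$ for characteristic vectors, and put $x(X)=\sum_{v\in X}x(v)$. A function $g:\mathbf Z^V\to\mathbf R\cup\{+\infty\}$ with nonempty effective domain is M-convex if, whenever $x,y\in\operatorname{dom}g$ and $x(u)>y(u)$, some $v$ with $x(v)<y(v)$ satisfies
$$g(x)+g(y)\ge g(x-\chi_u+\chi_v)+g(y+\chi_u-\chi_v).$$
Suppose that $g$ and $-h$ are integer-valued M-convex functions whose effective domains are bounded and intersect. Murota's duality theorem [11] asserts that
$$\max_{x\in\mathbf Z^V}\{h(x)-g(x)\}=\min_{p\in\mathbf Z^V}\{g^\bullet(p)-h^\circ(p)\},\tag{1.1}$$
where $g^\bullet$ and $h^\circ$ are the convex and concave conjugates.

Iwata and Shigeno [6] gave the first polynomial algorithm for (1.1) and for the associated flow problem. Iwata, Moriguchi and Murota [5] reduced the number of evaluations to $n^6$ times logarithmic factors. The minimization in (1.1) can also be treated by cutting planes [9] together with M-convex minimization [17], at a cost of about $n^4$ evaluations. Cubic bounds are known in special cases on $0$-$1$ vectors, such as valuated matroid intersection [10] and gross substitutes markets [14]. Faster algorithms for weighted matroid intersection, such as [19], use linear weights and stronger oracles. We know of no earlier subcubic bound, even for two valuated matroids of rank proportional to $n$.

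We obtain the exponent $3-1/48000$ for the general problem with integer data (Theorem 6.2). The algorithm is randomized, and its output is always optimal. The saving concerns evaluations only, and it is purely asymptotic: the exponent is not optimized, and the logarithmic factors have a large constant degree.

Three observations underlie the algorithm. First, random exchanges minimize an augmented Lagrangian at a rate governed by the diagonal of the penalty matrix. We may therefore accelerate the common motion of any large group of potentials at no extra cost. Second, suitable groups can be learned by solving problems with random supplies. Third, this learning rarely isolates a vertex that carries much flow, because such vertices mostly lie on long paths along which the sampled potentials hardly vary.

The random supplies are adapted from the submodular sparsest cut algorithm of Svitkina and Fleischer [18], and our measure of progress resembles those of cut-matching games [7]. We also borrow randomized coordinate descent [13], inexact accelerated proximal steps [1, 4], priority sampling [2], and random sinusoids [15]. The final auction followed by shortest paths is modeled on [3, 16].

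## 2 The Flow Problem and Its Potentials

Let $(V,A)$ be a directed graph with integer arc costs $\gamma$ and integer or infinite capacities $\underline c,\overline c$. Let $g$ be an integer-valued M-convex function with bounded effective domain, on which $x(V)=0$. With $\partial\varphi$ denoting the boundary of a flow, the problem is
$$\text{(DCSF)}\qquad\text{Minimize }\ g(\partial\varphi)+\sum_{a\in A}\gamma(a)\varphi(a)\quad\text{subject to }\ \underline c\le\varphi\le\overline c,\ \ \varphi\in\mathbf Z^A.$$
We assume that an optimal solution exists, and that an evaluation oracle for $g$ and a point of $\operatorname{dom}g$ are given. Let $L\ge1$ bound the absolute values of the finite capacities and of the coordinates in $\operatorname{dom}g$. Let $K\ge1$ bound $|\gamma|$ and the finite values of $|g|$. Put
$$\beta=\lceil\log_2(4nKL(|A|+1))\rceil .$$
The notation $\tilde O$ suppresses powers of $\beta$.

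For $\|x\|_\infty\le L$, let $g'(x)$ be the minimum arc cost of an integral flow with boundary $-x$ that obeys the capacities. Put $g'=+\infty$ elsewhere. This function is M-convex [11]. Ordinary network flow algorithms evaluate it and find a point of its domain.

Put $E=V\times\{1,2\}$, and write $v(e)$ for the vertex of $e\in E$. For $x=(x^1,x^2)\in\mathbf R^E$, put $Bx=x^1+x^2$. It suffices to solve
$$\text{(MI)}\qquad\text{Minimize }\ G(x)=g(x^1)+g'(x^2)\quad\text{subject to }\ Bx=0,\ \ x\in\mathbf Z^E.$$

We use the following facts [11, 12]. They hold for every real-valued M-convex function $G$ on $\mathbf Z^E$ whose domain is bounded and satisfies $x(E)=0$. We write $\bar G$ for its convex extension, and $G-w$ for $G-\langle w,\cdot\rangle$.

- **(F1)** A point $x\in\operatorname{dom}G$ minimizes $G-w$ if and only if no exchange $\chi_{e'}-\chi_e$ improves it. Such a $w$ exists for every $x\in\operatorname{dom}G$. Along exchange lines through lattice points, $\bar G$ interpolates $G$ linearly. Adding a separable convex function preserves M-convexity, and adds its piecewise linear interpolation to $\bar G$.
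- **(F2)** Call $H$ *admissible* if it arises from $\bar G$ by adding separable convex quadratics (possibly affine), restricting to boxes, scaling by positive factors, and moving the origin to a point of the domain. Then $f=H^\bullet$ is finite, convex and submodular on $\mathbf R^E$, and $f(w+\mathbf 1)=f(w)$.
- **(F3)** If (MI) is feasible, its optimal solutions also minimize $\bar G$ subject to $Bx=0$. Given $p$ and a lattice minimizer $x$ of $G-B^\top p$, the successive shortest path algorithm finds an optimal solution and an optimal potential with $O(n^2(1+\|Bx\|_1))$ evaluations.

For admissible $H$, put $\operatorname{gap}_H(x,w)=H(x)+H^\bullet(w)-\langle w,x\rangle\ge0$. An *optimal potential* for $H$ and a feasible constraint $Bx=z$ is a minimizer of $H^\bullet(B^\top p)-\langle z,p\rangle$. By quadratic programming duality, optimal potentials exist. For any optimal $x$, they are exactly the vectors $p$ with $\operatorname{gap}_H(x,B^\top p)=0$.

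In the next three lemmas, $H$ is admissible and $f=H^\bullet$. A *ramp* is a nondecreasing $1$-Lipschitz function $\psi:\mathbf R\to\mathbf R$, applied to vectors coordinatewise. The first lemma extends Lemma 3.2 of [6].

**Lemma 2.1** *If $u$ and $u'$ are nondecreasing functions of a common vector, then $f(w)+f(w+u+u')\ge f(w+u)+f(w+u')$ for every $w$.*

*Proof.* Let $X\subseteq Y$ and $s,t\ge0$. Submodularity at $w+t\mathbf 1$ and $w+s\chi_X+t\chi_Y$ proves the case $u=s\chi_X$, $u'=t\chi_Y$. Up to constants, general $u$ and $u'$ are nonnegative combinations of the sets of one chain. Adding the terms one at a time proves the lemma. □

**Lemma 2.2** *The sets of optimal potentials for $H$ and $H+\xi$ are within Hausdorff distance $\|\xi\|_1$ in the $\ell_\infty$-norm.*

*Proof.* Let $p$ and $p'$ be optimal for the two functions, and put $u=p-p'$. Let $\psi$ have slope $0$ between $u(v(e))$ and $u(v(e))+\xi(e)$ for each $e$, and slope $1$ elsewhere. Then $\psi(B^\top u+\xi)=B^\top\psi(u)$. Apply Lemma 2.1 at $B^\top p'-\xi$, splitting $B^\top u+\xi$ by $\psi$ and $\mathrm{id}-\psi$. It shows that $p-\psi(u)$ and $p'+\psi(u)$ are again optimal. The coordinates of $u-\psi(u)$ differ from one another by at most $\|\xi\|_1$, and potentials may be shifted by constants. □

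This lemma also covers the addition of a separable convex quadratic. Indeed, let $\xi$ be its gradient at an optimal solution of the new problem. The new function and $H+\xi$ then have the same optimal potentials.

For $x,y\in\operatorname{dom}H$, call $e$ a *source* if $y(e)<x(e)$ and a *sink* if $y(e)>x(e)$. A *decomposition* is an expression $y-x=\sum_a t_aa$ with $t_a\ge0$. Here $a=\chi_{e'}-\chi_e$ ranges over sources $e$ and sinks $e'$.

**Lemma 2.3** *(a) Some decomposition satisfies $\sum_a[H(x+t_aa)-H(x)]\le H(y)-H(x)$.*

*(b) If $H$ is strongly convex and $y$ is its minimizer, some decomposition satisfies $H(x+t_aa)\le H(x)$ for every $a$.*

*Proof.* Restrict $d\mapsto H(x+d)-H(x)$ to the box between $0$ and $d^*=y-x$. For a set $X$ of sources and a set $Y$ of sinks, let $H_{X,Y}$ be obtained by freezing all other coordinates at zero. Freezing a source amounts to sending its price to $+\infty$. Freezing a sink amounts to sending its price to $-\infty$.

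(a) The conjugate $H_{X,Y}^\bullet$ vanishes if $X$ or $Y$ is empty. By submodularity, it is subadditive in $X$ and in $Y$. The full conjugate is therefore at most $\sum_{e,e'}H^\bullet_{\{e\},\{e'\}}$. Taking conjugates gives (a).

(b) Let $d^{X,Y}$ minimize $H_{X,Y}$, and put $c_{ee'}=d^{\{e\},\{e'\}}(e')$. Minimizers are gradients of submodular conjugates. Hence freezing sources weakly decreases all other coordinates, and freezing sinks weakly increases them. Let $Y'$ be the set of sinks outside $Y$. Freezing first the sources outside $X$, and then $Y'$, gives
$$d^{X,Y}(Y)\ge -d^*(X)-d^*(Y').$$
Further freezing gives
$$d^{X,Y}(Y)=\sum_{e\in X}|d^{X,Y}(e)|\le\sum_{e\in X}d^{\{e\},Y}(Y)\le\sum_{e\in X,\,e'\in Y}c_{ee'}.$$
By the max-flow min-cut theorem, there is a decomposition with $t_a\le c_{ee'}$. Convexity along each exchange line completes the proof. □

Part (a) is a multi-unit form of the matching bound for valuated matroids [10].

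## 3 A Preconditioned Primal-Dual Algorithm

This section develops the basic solver. Let $H$ be $\bar G$ plus a separable quadratic with second derivatives $\lambda_e\ge0$, which we call *curvatures*. Let $N$ be a positive semidefinite matrix on $V$ such that
$$N_{v(e)v(e)}\le2\lambda_e\qquad(e\in E).\tag{3.1}$$
No bound on the largest eigenvalue of $N$ is needed. In all our applications, the function values, the Lipschitz constants and the reciprocal accuracy $1/\delta$ are at most $2^{\tilde O(1)}$. We assume this throughout.

**Lemma 3.1** *Let $\Phi$ be convex and differentiable, with $\Phi(y+d)\le\Phi(y)+\langle\nabla\Phi(y),d\rangle+\frac12d^\top Nd$ for all $y,d$. Let $\delta>0$ be at least $13\sum_e\lambda_e$. With $\tilde O(n^2)$ expected evaluations, we can find a lattice point $x$ such that $q=-\nabla\Phi(Bx)$ satisfies $\operatorname{gap}_H(x,B^\top q)\le\delta$.*

*Proof.* Put $\Psi(x)=H(x)+\Phi(Bx)$. At a lattice point $x$, let $s$ be the gradient of the smooth part $\Psi-\bar G$. For $a=\chi_{e'}-\chi_e$, put
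$$M_a=\max_{k\in\mathbf Z_{\ge0}}\Big\{G(x)-G(x+ka)-k\langle s,a\rangle-\tfrac52(\lambda_e+\lambda_{e'})k^2\Big\},\qquad M=\sum_aM_a .$$
Binary search computes $M_a$. By (3.1), the maximizing step decreases $\Psi$ by at least $M_a$.

Let $y$ minimize $H-B^\top q$, and decompose $d=y-x$ by Lemma 2.3(a) for $\bar G$. For each $a$, take $k$ to be an unbiased random rounding of $t_a/10$, so that $\mathbf Ek^2\le t_a^2/100+t_a/10$. Convexity and (F1) give
$$10M\ge G(x)-\bar G(y)-\langle s,d\rangle-\sum_e\lambda_e\Big(\tfrac14d(e)^2+\tfrac52|d(e)|\Big).$$
Since $\frac52|t|\le\frac14t^2+\frac{25}4$, we obtain
$$\Psi(x)-\min\Psi\le\operatorname{gap}_H(x,B^\top q)\le10M+\delta/2.$$

Now repeatedly take the maximizing step for a uniformly random pair $(e,e')$. Each step decreases $\Psi$ by at least $M/|E|^2$ in expectation. After $\tilde O(n^2)$ steps, we thus have $\mathbf E[\Psi(x)-\min\Psi]\le\delta$. At a uniformly random time among the next $40|E|^2$ steps, $\mathbf EM\le\delta/40$. Compute $M$ at that time. Stop if $M\le\delta/20$, and repeat otherwise. Each attempt succeeds with probability at least $1/2$. □

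Suppose now that $N$ is positive definite, and write $\|q\|_*^2=q^\top N^{-1}q$. Put
$$\ell_x(q)=\langle q,Bx\rangle-H(x),\qquad F(q)=\max_x\ell_x(q).$$

**Lemma 3.2** *Let $U$ be a convex quadratic on a bounded box $J$, let $q_0\in J$, and let $\delta\ge26\sum_e\lambda_e$. For any integer $T\ge1$, with $\tilde O(Tn^2)$ expected evaluations we can find $\bar x\in\operatorname{dom}H$ and $q_T\in J$ such that*
$$(F+U)(q_T)\le(\ell_{\bar x}+U)(u)+\frac{2\|u-q_0\|_*^2}{T^2}+T\delta\qquad(u\in J).\tag{3.2}$$

*Proof.* Put $\theta_t=2/(t+1)$, $c_t=(t+1)/t$ and $r_0=q_0$. In step $t$, put $y_t=(1-\theta_t)q_{t-1}+\theta_tr_{t-1}$. Apply Lemma 3.1 with accuracy $\delta/2$ to
$$\Phi(y)=-\min_{q\in J}\big\{\langle q,y\rangle+U(q)+\tfrac{c_t}2\|q-y_t\|_*^2\big\}.$$
This gives $x_t$ and the minimizer $q_t$ for $y=Bx_t$. By strong convexity, all $u\in J$ satisfy
$$(F+U)(q_t)\le\delta+(\ell_{x_t}+U)(u)+\tfrac{c_t}2\big(\|u-y_t\|_*^2-\|u-q_t\|_*^2\big).$$
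The spare $\delta/2$ allows us to round $q_t$ within $J$ to $\tilde O(1)$ bits.

Define $r_t$ by $q_t=(1-\theta_t)q_{t-1}+\theta_tr_t$. Substitute $(1-\theta_t)q_{t-1}+\theta_tu$ for $u$, and multiply by $\binom{t+1}2$. This yields
$$\tbinom{t+1}2\big((F+U)(q_t)-\delta\big)\le\tbinom t2(F+U)(q_{t-1})+t(\ell_{x_t}+U)(u)+\|u-r_{t-1}\|_*^2-\|u-r_t\|_*^2 .$$
Sum over $t$, and let $\bar x$ be the average of the $x_t$ with weights proportional to $t$. □

If the lattice is rescaled to have spacing $1/D$, the condition on $\delta$ becomes $\delta\ge26\sum_e\lambda_e/D^2$.

## 4 Long Paths

This section describes the states of the scaling algorithm and proves a structural lemma about them. Fix
$$S=\lfloor n^{1/48000}\rfloor^4,\qquad \eta=1/\lceil n^{3/4}\rceil,\qquad\lambda=1/(16\beta n).$$
Until the end of Section 6, we assume $S\ge\beta^C$ for a sufficiently large absolute constant $C$. Every factor $\tilde O(1)$ below is then at most $S^{1/4}$. Note that $\sqrt n\ge S^{6000}$.

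Fix $R>0$ and a cube $J=p^\circ+[-3,3]^V$. A *state* $(H,x_0,p_0,D)$ satisfies the following conditions.

(i) $H$ is $\bar G/R$ plus a separable convex quadratic with curvatures at most $S\lambda/D$.

(ii) $p_0\in J$, $\ \operatorname{gap}_H(x_0,B^\top p_0)\le\eta D$, and $\|Bx_0\|_1\le D$.

(iii) $H$ has an optimal potential for $Bx=0$ within distance $3/2$ of $p^\circ$.

In this section and the next, we consider a state with $D\ge n/S$. We normalize it by replacing $H(x)$ with
$$(H(x_0+Dx)-H(x_0))/D-\langle p_0,Bx\rangle$$
and subtracting $p_0$ from all potentials. The constraint becomes $Bx=z$, and
$$H(0)=0,\qquad H\ge-\eta,\qquad\|z\|_1\le1,\qquad0\in J.$$

For $Z\subseteq V$, let $H_Z(x)=H(x)+\frac12\sum_e\lambda_{v(e)}x(e)^2$, where $\lambda_v=S\lambda$ on $Z$ and $\lambda_v=\lambda$ elsewhere. The following objects depend on $Z$ and are used only in the analysis.

Let $x^*$ minimize $H_Z$ subject to $Bx=z$, with an optimal potential $p^*$. Let $x'$ minimize $H_Z(x)+\|Bx\|_1$. Then $x'$ minimizes $H_Z-B^\top p'$ for some $p'\in[-1,1]^V$. Comparison with $x=0$ gives
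$$H_Z(x')\le0,\qquad\|Bx'\|_1\le\eta,\qquad\|x'\|_2^2\le2\eta/\lambda=\tilde O(n^{1/4}).\tag{4.1}$$
Put $b=x^*-x'$, so that $\|Bb\|_1\le2$. Let $I$ be the box between $x'$ and $x^*$. With $\mu=\lambda/2$, define
$$H^\circ(d)=H_Z(x'+d)-H_Z(x')-\langle p',Bd\rangle-\tfrac\mu2\|d\|_2^2\qquad(x'+d\in I).$$
This function is admissible and $\mu$-strongly convex, and its minimizer is $0$. Put
$$\Gamma(w)=\operatorname{gap}_{H^\circ}(b,w),\qquad w^*=B^\top(p^*-p')-\mu b.$$
Then $\Gamma(w^*)=0$.

For a ramp $\psi$, Lemma 2.1 at the base point $0$ implies $\langle\psi(W),b\rangle\ge-\Gamma(W)$. If $W=t(B^\top u-\mu b)$ with $t>0$, it follows that
$$\sum_e|b(e)|\,\big|\psi(tu(v(e)))-\psi(W(e))\big|=\langle\psi(tu),Bb\rangle-\langle\psi(W),b\rangle\le\sup\psi-\inf\psi+\Gamma(W).\tag{4.2}$$
Take $W=w^*$, and let $\psi$ be the projection onto the interval between the two arguments for a single $e$. This gives $\mu b(e)^2\le\mu|b(e)|$, and hence
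$$\|b\|_\infty\le1.\tag{4.3}$$
The gradient of $H_Z-H$ at $x^*$ therefore has $\ell_1$-norm $O(S)$. By Lemma 2.2, we may choose $p^*$ with $\|p^*\|_\infty=O(S)$.

A *list* $Q=(q_k)$ is a finite sequence of vectors in $[-1,1]^V$. It defines
$$d(u,v)=\sum_k|q_k(u)-q_k(v)|,\qquad\kappa(u,v)=\prod_k\Big(1-\frac{|q_k(u)-q_k(v)|}4\Big),\qquad\deg u=\sum_v\kappa(u,v).$$
We also put $\operatorname{loss}(q)=\max_{x\in I}\{\langle q,Bx\rangle-H(x)\}$. Taking $x=x'$ shows that this is nonnegative.

The next lemma says that if a list has small loss, little flow passes through its vertices of small degree.

**Lemma 4.1** *Let $\sigma\ge S$ be an integer. If $\sum_k(\operatorname{loss}(q_k)+\sigma)\le n\sigma^{-52}$, then*
$$\sum_{e:\ \deg v(e)<\sigma}|b(e)|\le n/\sigma .$$

*Proof.* If $Q$ is empty, all degrees equal $n$. We use the lemma only for $\sigma\le n$, and the claim is then trivial for the empty list. So assume $\sigma\le n$ and $1\le|Q|\le n$. Call a quantity *negligible* if it is $\tilde O(n\sigma^{-3})$, and call a pair of vertices *far* if $d(u,v)>1/\sigma$.

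*Weights.* We first find weights $\omega_k\ge0$ such that
$$\sum_k\omega_k(\operatorname{loss}(q_k)+\sigma)=\tilde O(n\sigma^{-51}),\qquad\max_k\omega_k|q_k(u)-q_k(v)|\ge1\ \text{ for all far pairs}.\tag{4.4}$$
Take $\omega_k=\min\{8\sigma(\ln n)/X_k,\ 2\sigma|Q|\}$, with independent $X_k$ uniform on $(0,1)$. Then $\mathbf E\omega_k=\tilde O(\sigma)$. For a far pair, the differences of size at least $1/(2\sigma|Q|)$ sum to at least $1/(2\sigma)$. The pair thus violates the second condition with probability at most $n^{-4}$. A union bound and Markov's inequality give (4.4).

*A base point.* Put $r_k=q_k-p'$ and $r_0=-p'$. By (4.1), (4.3) and $H_Z(x^*)\le\langle p^*,Bb\rangle$, we have
$$\Gamma(B^\top r_k)\le\operatorname{loss}(q_k)+O(\sigma),\qquad\Gamma(B^\top r_0)=O(\sigma),\qquad\Gamma(0)=O(\sigma).$$
With $\nu=\sigma^{44}/n$, define
$$u=p^*-p'+\nu\sum_k\omega_k(r_k+r_0),\qquad w_1=B^\top u-\mu b,\qquad s_\xi=B^\top\sum_k\xi_k\omega_kq_k\quad(|\xi_k|\le1).$$
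Let $1-4\sigma^{-7}\le t\le1-\sigma^{-7}$. By (4.4), we have $2\nu\sum_k\omega_k\le\sigma^{-7}$. Hence $tw_1+\frac\nu2s_\xi$ is a convex combination of $w^*$, the vectors $B^\top r_k$ and $B^\top r_0$, and $0$, with weight $t$ on $w^*$. Convexity gives
$$\Gamma(tw_1+\tfrac\nu2s_\xi)=O(\sigma^{-6}).\tag{4.5}$$

In particular, the nonnegative convex function $t\mapsto\Gamma(tw_1)$ has derivative of absolute value $O(\sigma)$ on the middle third of this interval. Put $\tau=\sigma^{-27}$, and cut the middle third into $\Omega(\sigma^{20})$ pieces of length at least $2\tau$. On some piece, the derivative increases by only $O(\sigma^{-19})$. Fix $t$ as the left end of that piece.

Put $W=tw_1$, and let $y$ minimize $H^\circ-W$. Define $\hat f(w)=\operatorname{gap}_{H^\circ}(y,W+w)$. Note that $\hat f(w)+\hat f(-w)=\Gamma(W+w)+\Gamma(W-w)-2\Gamma(W)$. The choice of $t$ and (4.5) now yield
$$\hat f(2\tau W)=O(\sigma^{-46}),\qquad\hat f(\pm\tfrac\nu2s_\xi)=O(\sigma^{-6}).\tag{4.6}$$
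The bound on the derivative gives $\langle W,y\rangle\le\langle W,b\rangle+O(\sigma)\le O(\sigma)$. Strong convexity gives $\frac\mu2\|y-b\|_2^2\le\Gamma(W)$, so $\|y-b\|_1$ is negligible.

*An acyclic flow.* Decompose $0-y$ by Lemma 2.3(b) for $H^\circ$. This gives flows $\varphi_a>0$ on arcs $a=(e,e')$ with $y(e)>0>y(e')$. Call $W(e)-W(e')$ the *drop* of $a$. Exchanging $\varphi_a$ units along $a$ does not increase $H^\circ$. Therefore
$$\hat f(w)\ge\varphi_a\big(w(e')-w(e)-\operatorname{drop}(a)\big)\qquad(w\in\mathbf R^E).\tag{4.7}$$
Taking $w=0$ shows that drops are nonnegative. Since $b(e)>0>b(e')$, we get $u(v(e))>u(v(e'))$. The flow induced on $V$ is thus acyclic. Moreover, $\sum_a\varphi_a\operatorname{drop}(a)=\langle W,y\rangle=O(\sigma)$. Arcs of drop greater than $\sigma^4/n$ therefore carry negligible flow.

Cut the real line into cells of length $\varepsilon=\mu\sigma^{-3}/2$. Call a cell *crowded* if it contains $W(e)$ for more than $\sigma^3$ elements $e$, and call those elements crowded too. There are at most $2n\sigma^{-3}$ crowded cells. Apply (4.2) to the ramp with slope $1$ on these cells and their neighbors, and slope $0$ elsewhere. A crowded element with $|b(e)|\ge\sigma^{-3}$ contributes at least $\varepsilon|b(e)|$. Hence
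$$\sum_{e\text{ crowded}}|b(e)|\le2n\sigma^{-3}+6n\sigma^{-3}+\Gamma(W)/\varepsilon,$$
which is negligible.

Call an arc *good* if its drop is at most $\sigma^4/n$ and neither end is crowded. Since $|y|\le|b|$ coordinatewise, all but a negligible amount of flow is on good arcs.

*Far arcs.* We next show that good arcs joining far pairs carry negligible flow. Put $\alpha=32\sigma^4/n$ and
$$\zeta=\alpha\sin(s_\xi+\theta\mathbf 1),$$
where the $\xi_k\in[-1,1]$ and $\theta\in[0,2\pi]$ are independent and uniform.

Lemma 2.1 and $\hat f\ge0$ give $\hat f(\psi(w))\le\hat f(w)$ for every ramp $\psi$. Every $1$-Lipschitz function is a difference of two ramps. Convexity and (4.6) therefore give
$$\hat f(2\zeta)\le\tfrac12\big(\hat f(4\alpha s_\xi)+\hat f(-4\alpha s_\xi)\big)=O(\sigma^{-6}\alpha/\nu)=O(\sigma^{-46}).$$
Consequently, $w'=\tau W+\zeta$ satisfies $\hat f(w')=O(\sigma^{-46})$.

To a good arc $a=(e,e')$, assign the interval $[\tau W(e)-2\alpha,\ \tau W(e)+2\alpha]$. It contains both $w'(e)$ and $w'(e')$. Let $\psi_a$ be the projection onto it.

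An interval of length $l\ge\varepsilon$ contains $W(e)$ for only $\tilde O(ln\sigma^6)$ uncrowded elements. Each element thus starts $\tilde O(\sigma^{10})$ good arcs. Likewise, the interval of a good arc meets the intervals of arcs starting at only $\tilde O(\sigma^{37})$ elements. We can therefore divide the good arcs into $\tilde O(\sigma^{47})$ classes, each having disjoint intervals.

Within a class, Lemma 2.1 gives $\sum_a\hat f(\psi_a(w'))\le\hat f(w')$. Apply (4.7) and sum over the classes to obtain
$$\sum_{a=(e,e')\text{ good}}\varphi_a\big(\zeta(e')-\zeta(e)-2\sigma^4/n\big)_+=\tilde O(\sigma).\tag{4.8}$$

For an arc joining a far pair, condition on all the $\xi_k$ except the one supplied by (4.4). Then $X=(s_\xi(e')-s_\xi(e))/2$ is uniform on an interval of length at least $1$. The mean of $|\sin X|$ on any such interval is at least $1/5$. Hence
$$\mathbf E(\zeta(e')-\zeta(e))_+=\frac{2\alpha}\pi\,\mathbf E|\sin X|\ge\frac\alpha8=\frac{4\sigma^4}n.$$
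Taking expectations in (4.8) shows that these arcs carry negligible flow.

*Paths.* Delete all arcs that are not good or that join far pairs. The remaining flow on $V$ is acyclic. Its total imbalance is negligible, since $\|By\|_1\le2+\|y-b\|_1$. It therefore decomposes into simple paths of negligible total value. Paths with fewer than $2\sigma$ arcs contribute $\tilde O(n\sigma^{-2})$ to the sum of the arc flows.

A vertex on any other path has at least $2\sigma$ vertices within $d$-distance $2$. Since $\kappa\ge1-d/4$, its degree is at least $\sigma$. The sum in the lemma is thus $\tilde O(n\sigma^{-2})\le n/\sigma$. □

## 5 Learning the Preconditioner

This section shows how to halve $D$. Consider a list $Q$, a threshold $\sigma\le n$, and a number $\lambda_0>0$. Call $v$ *large* if $\deg v\ge\sigma$, and *small* otherwise. Let $P$ have the row $P_v=\kappa(v,\cdot)/\deg v$ for large $v$, and a zero row for small $v$. Put
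$$\operatorname{Var}(q)=\sum_{v\text{ large}}(q(v)-\langle P_v,q\rangle)^2.$$
Put $\lambda_v=\lambda_0$ for large $v$ and $\lambda_v=\sigma\lambda_0$ for small $v$. The *setting* $(Q,\sigma,\lambda_0)$ consists of the function and matrix
$$H(x)+\tfrac12\sum_e\lambda_{v(e)}x(e)^2,\qquad N=\operatorname{diag}(\lambda_v)+\sigma\lambda_0PP^\top .$$
Condition (3.1) holds because $\|P_v\|_2^2\le1/\sigma$. Splitting $q=(q-Pq)+Pq$ between the two terms of $N$ gives
$$\|q\|_*^2\le\big(\operatorname{Var}(q)+2n\|q\|_\infty^2/\sigma\big)/\lambda_0.\tag{5.1}$$
The sum $\sum_v\ln\deg v$ lies in $[0,n\ln n]$. Appending $q$ to $Q$ decreases it by at least
$$\tfrac14\sum_{v\text{ large}}|q(v)-\langle P_v,q\rangle|\ \ge\ \tfrac18\operatorname{Var}(q).\tag{5.2}$$

The algorithm keeps two lists. The list $Q$, with threshold $S$, determines the final preconditioner. The list $Q'$, with threshold $S'=S^{110}$, accelerates the construction of $Q$. From now on, $P$ and $\operatorname{Var}$ refer to $Q$, and $\operatorname{Var}'$ refers to $Q'$. Put
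$$\rho=S^{-53},\qquad m=\lfloor\rho\sqrt{n/S}/100\rfloor.$$

A *probe* with supply $w\in\mathbf R^V$ applies Lemma 3.2 on the box $[-1,1]^V$, with $U(q)=-\langle w,q\rangle$, $q_0=0$ and $\delta=1/(2n)$. This accuracy is permitted because $D\ge n/S$. There are two kinds of probes.

- A *slow* probe uses the setting $(\emptyset,1,m/n)$ and $T=\lceil2n/m\rceil$.
- A *fast* probe uses the setting $(Q',S',m/n)$ and $T=\lceil3n/(mS^{55})\rceil$.

The *gain* of the output $q$ is $\langle w,q\rangle$. By (3.2),
$$\langle w,q\rangle-F(q)\ge\langle w,u\rangle-F(u)-2\|u\|_*^2/T^2-\tfrac12\qquad(u\in[-1,1]^V).\tag{5.3}$$
The dual functions of the two settings satisfy $0\le F_{\rm fast}\le F_{\rm slow}$ and $F_{\rm slow}(0)\le\eta$.

**Algorithm** LEARN

**Step 0:** Let $Q$ and $Q'$ be empty.

**Step 1:** Repeat (1-1)–(1-4). Return to (1-1) as soon as one vector is appended to a list.

- **(1-1)** Draw $\lceil21\ln n\rceil$ supplies $w=\rho\sum_v\pm(\chi_v-P_v)$, with independent random signs. The sum is over the large vertices of $Q$.
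- **(1-2)** Run a fast probe for each supply. If an output has gain at least $m$, append it to $Q$.
- **(1-3)** Run a slow probe for each supply. If an output has gain at least $S^{55}m$, append it to $Q$.
- **(1-4)** If a slow output $q$ has $\operatorname{Var}'(q)>n/S'$, append it to $Q'$. Otherwise stop.

**Lemma 5.1** *LEARN uses $\tilde O(n^3/S)$ expected evaluations. Let $Z$ be the final set of small vertices of $Q$. The sets of optimal potentials for $H$ and $H_Z$ are within Hausdorff distance $1/(4\beta)$. With probability at least $1-1/n$, the function $H_Z$ has an optimal potential $p^*$ within distance $2$ of the center of $J$ such that $\operatorname{Var}(p^*)\le n/S$.*

*Proof.* By (5.2), the gains of the members of $Q$ sum to at most $4\rho n\ln n$. Thus $|Q|=\tilde O(\sqrt{nS})$, and only $\tilde O(\sqrt{nS}/S^{55})$ members come from (1-3). Likewise, $|Q'|=\tilde O(S')$. Since $n/m=O(S^{53}\sqrt{nS})$, the values of $T$ over all probes sum to $\tilde O(n/S)$. This proves the bound on evaluations.

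We next bound the losses. For the moment, let $Z$ be arbitrary. Taking $u=0$ in (5.3) shows that every output satisfies $F(q)\le\langle w,q\rangle+1$. Its loss is therefore at most its gain, plus $1$, plus the maximum on $I$ of the quadratic added by the setting.

For a slow probe, this maximum is $O(m)$ by (4.1) and (4.3). At all times, then,
$$\sum_{q\in Q'}(\operatorname{loss}(q)+S')=\tilde O(S^{165}m)\le n(S')^{-52}.$$
By Lemma 4.1, the small vertices of $Q'$ account for at most $n/S'$ of $\|b\|_1$. Together with (4.1) and (4.3), this shows that the maximum is $O(m)$ for fast probes as well. Hence, at all times,
$$\sum_{q\in Q}(\operatorname{loss}(q)+S)=\tilde O(\rho n)\le nS^{-52}.$$

Now let $Z$ be the set of small vertices of the current $Q$. By Lemma 4.1, the gradient of $H_Z-H$ at $x^*$ has $\ell_1$-norm at most
$$\lambda\|b\|_1+S\lambda\cdot n/S+S\lambda\|x'\|_1\le4\lambda n=1/(4\beta).$$
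Lemma 2.2 gives the second assertion.

At the start of each repetition, fix an optimal potential $p^*$ for the current $H_Z$ within distance $2$ of the center of $J$. It is determined before the signs are drawn, and $\|p^*\|_\infty\le5$. Since $m/n\ge S\lambda$, we have
$$F_{\rm slow}(p^*)\le\langle p^*,z\rangle-H_Z(x^*)\le6.$$
By convexity, $F_{\rm slow}(p^*/5)\le6$ as well.

Suppose that $\operatorname{Var}(p^*)>n/S$. By the Paley–Zygmund inequality, a sum with independent random signs is at least half its standard deviation with probability at least $3/32$. With probability at least $1-n^{-2}$, some supply therefore satisfies $\langle w,p^*/5\rangle\ge10m$. By (5.3), its slow output $\hat q$ has $\langle w,\hat q\rangle-F_{\rm slow}(\hat q)\ge8m$.

If the algorithm stopped in this repetition, we would have $\operatorname{Var}'(\hat q)\le n/S'$. In the fast setting, (5.1) would give $2\|\hat q\|_*^2/T^2\le m$. By (5.3) with $u=\hat q$, the fast probe would then have had gain at least $m$, a contradiction. There are at most $n$ repetitions, and a union bound finishes the proof. □

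**Lemma 5.2** *From a state with $D\ge n/S$, we can compute $(H',x_0',p_0',D/2)$ satisfying (i) and (ii) with $\tilde O(n^3/S^{1/4})$ expected evaluations. The sets of optimal potentials for $H$ and $H'$ are within Hausdorff distance $1/(4\beta)$.*

*Proof.* Run LEARN and take the setting $(Q,S,\lambda)$, whose function is $H_Z$. On $J$, put
$$U(q)=-\langle z,q\rangle+\tfrac\vartheta2\|q\|_*^2,\qquad\vartheta=\frac{\lambda\sqrt S}{208n}.$$
Apply Lemma 3.2 repeatedly, with $T=\lceil\sqrt{24/\vartheta}\rceil=\tilde O(n/S^{1/4})$ and $\delta=\eta/(8n)$. The first run starts at $0$, and each later run starts at the previous output.

For the output of a run, put $\mathcal E=(F+U)(q_T)-\min_J(\ell_{\bar x}+U)$. Let $\mathcal E_{\rm old}$ be the preceding value; initially, let it be $(F+U)(0)-\min_J(F+U)$. By strong convexity, the minimizer of $\ell_{\bar x}+U$ is within squared distance $2\mathcal E/\vartheta$ of the minimizer of $F+U$. The starting point is within squared distance $2\mathcal E_{\rm old}/\vartheta$ of that same point. Hence (3.2) gives
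$$\mathcal E\le(\mathcal E+\mathcal E_{\rm old})/3+T\delta.$$
After $\tilde O(1)$ runs, we have $\operatorname{gap}_{H_Z}(\bar x,B^\top q_T)\le\mathcal E\le4T\delta\le\eta/2$.

Suppose that the potential $p^*$ of Lemma 5.1 exists. Every $u\in J$ satisfies
$$(\ell_{\bar x}+U)(u)\ge F(p^*)-\langle z,p^*\rangle-\mathcal E\ge\ell_{\bar x}(p^*)-\langle z,p^*\rangle-\mathcal E.$$
Take $u=p^*-S^{-1/2}\operatorname{sign}(B\bar x-z)$. By (5.1) and $N\succeq\lambda\,\mathrm{Id}$, we have $\frac12\|u\|_*^2\le52n/(S\lambda)$. Therefore
$$\|B\bar x-z\|_1\le\sqrt S\Big(\frac\eta2+\frac{52\vartheta n}{S\lambda}\Big)\le\frac12 .$$
We test this inequality, and restart from LEARN if it fails. Undoing the normalization of $(H_Z,\bar x,q_T)$ gives the required output. □

## 6 Scaling the Potentials

This section assembles the algorithm. Each round halves the uncertainty in the potential.

**Lemma 6.1** *Suppose that $p^\circ$ is within distance $R$ of an optimal potential for $\bar G$. With $\tilde O(n^3/S^{1/4})$ expected evaluations, we can find a feasible solution of (MI) and a vector within distance $R/2$ of an optimal potential.*

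*Proof.* Divide all values and potentials by $R$. Lemma 3.1 with a linear $\Phi$ supplies a state with $H=\bar G/R$, $p_0=p^\circ$ and $D=2nL$. Apply Lemma 5.2 until $D<n/S$. There are at most $\beta$ applications, so the optimal potentials move by at most $1/4$ in total. In particular, (iii) persists.

Let $(H,x_0,p_0,D)$ be the last state, so that $n/(2S)\le D<n/S$. Put $\epsilon=\eta^2$. The curvatures of $H$ are at most $\epsilon$. We return to the lattice by an auction for the M-convex function
$$\hat H(x)=H(x)+\tfrac\epsilon2\|x-x_0\|_2^2\qquad(x\in\mathbf Z^E).$$

Apply Lemma 3.1 with $\hat H$ in place of $G$, with zero curvatures and a linear $\Phi$. This gives a point $x$ at which no exchange improves $\hat H-B^\top p_0$ by more than $\epsilon/(2n)$. By (F1), a shortest path computation yields $w$ with $\|w-B^\top p_0\|_\infty\le\epsilon$ such that $x$ minimizes $\hat H-w$.

Give each element of $E$ a counter, initially zero. While some $v$ has $(Bx)(v)<0$ and a counter below $1/\eta$, choose the copy $e$ of $v$ with the smaller counter. Increment that counter, raise $w(e)$ by $\epsilon$, and restore the optimality of $x$.

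At most one exchange into $e$ is needed. To see this, put $\Psi=\hat H-w$ for the old $w$, and let $y(e)>x(e)$. The exchange axiom for $H$ gives $a=\chi_e-\chi_{e'}$ with
$$\Psi(x)+\Psi(y)\ge\Psi(x+a)+\Psi(y-a)+\epsilon\,(y(e)-x(e)-1).$$
Since $\Psi(y-a)\ge\Psi(x)$, the point $x+a$ is at least as good as $y$ after the raise. The auction thus uses $O(n^2/\eta)=O(n^{11/4})$ evaluations.

At termination, write $w=B^\top(p_0+p_1)+\zeta$, where $p_1(v)$ is $\epsilon$ times the smaller counter of $v$. Then $\|\zeta\|_\infty\le2\epsilon$. We have $p_1(v)=\eta$ if $(Bx)(v)<0$. We have $p_1(v)=0$ if $(Bx)(v)>0$, because a raised vertex never acquires a surplus.

Compare $x$ with $x_0$ in the convex extension of $\hat H-w$. By (F1), the extension of $\hat H$ is at most $H(x_0)+\epsilon n$ at $x_0$. Using (ii), we obtain
$$\tfrac\epsilon2\|x-x_0\|_2^2+\tfrac\eta2\|Bx\|_1\le2\eta D+\epsilon n+2\epsilon\|x-x_0\|_1 .$$
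It follows that $\|Bx\|_1=O(D)$ and $\|x-x_0\|_2^2=O(D/\eta)$. In particular, $\|x-x_0\|_1=O(n^{11/8})$.

For each $e$, replace the term of $\hat H-H$ in coordinate $e$ by the convex function that agrees with it at $x(e)$ and $x(e)\pm1$ and is linear on each side of $x(e)$. Then subtract $\zeta$. By (F1), $x$ is a minimizer of the resulting M-convex function at the potential $p_0+p_1$. Now (F3) finds a feasible lattice point and an optimal potential $p$ for this function, with $O(n^3/S)$ evaluations.

Comparing subgradients at that point shows that $p$ is optimal for $H+\xi$, where
$$\|\xi\|_1=O(\epsilon n+\epsilon\|x-x_0\|_1)=O(n^{-1/8})\le\tfrac14.$$
By Lemma 2.2, $p$ is within distance $1/2$ of an optimal potential for $\bar G/R$. □

By (F1) and (F3), the optimal potentials for $\bar G$ are the solutions of a system of difference constraints. The right-hand sides are integers of absolute value $2^{O(\beta)}$. Some optimal potential therefore has norm at most $R_0=2^{O(\beta)}$. Moreover, if $p^*$ is optimal, so is $\lfloor p^*+\theta\mathbf 1\rfloor$ for every real $\theta$.

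**Algorithm** PRECONDITIONED SCALING

**Step 0:** Put $p\leftarrow0$ and $R\leftarrow R_0$.

**Step 1:** While $R\ge1/(2n)$, update $p$ by Lemma 6.1 and halve $R$.

**Step 2:** Choose $\theta$ so that every $p(v)+\theta$ is at distance at least $1/(2n)$ from $\mathbf Z$. Put $p\leftarrow\lfloor p+\theta\mathbf 1\rfloor$.

**Step 3:** Find a minimizer of $G-B^\top p$ by Lemma 3.1 with $\delta=1/2$. Apply Lemma 6.1 to the indicator function of $\arg\min(G-B^\top p)$, with $p^\circ=0$ and $R=1$. Return the feasible point obtained, together with $p$.

The rounding in Step 2 gives the same vector for $p$ and for a nearby optimal potential. The new $p$ is thus an integral optimal potential. The indicator function in Step 3 is M-convex, has $0$ as an optimal potential, and is evaluated with one call to $G$. Every feasible point for it is optimal for (MI). One minimum cost flow computation then recovers an optimal flow.

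It remains to total the costs. There are $O(\beta)$ applications of Lemma 6.1, and $S^{1/4}=\Theta(n^{1/48000})$. If our standing assumption $S\ge\beta^C$ fails, then $n\le\beta^{O(1)}$. In that case we apply the polynomial algorithm of [6] to (MI), which uses $\beta^{O(1)}$ evaluations.

The other operations are network flow computations, matrix arithmetic, and convex quadratic programs over boxes. The last can be solved exactly in polynomial time [8]. The rounding in Lemma 3.2 keeps all numbers of polynomial length. We have proved the following theorem.

**Theorem 6.2** *Let $g$ be an integer-valued M-convex function with bounded effective domain, given by an evaluation oracle and one point of that domain. Suppose that (DCSF) has integer data and an optimal solution. Then a Las Vegas algorithm finds an optimal flow and an integral optimal potential with*
$$n^{3-1/48000}\,\beta^{O(1)}$$
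*expected evaluations of $g$ and expected polynomial additional time.*

The algorithm uses $g'$ only through its values and one point of its domain. After a translation, we may therefore take $g'(x)=-h(-x)$. Under the same assumptions on $g$ and $-h$, with $K$ and $L$ bounding both, it finds both optima in (1.1) within the same bound. This includes the intersection of integer-valued valuated matroids that have a common base.

## 7 Conclusion

A learned preconditioner brings the evaluation complexity of the discrete convex submodular flow problem below the cubic order, up to polylogarithmic factors in the data.

At least $\Omega(n^2)$ evaluations are necessary. Indeed, the domain of $g$ may consist of the given point $0$ and one hidden, cheaper point $\chi_v-\chi_u$. The true exponent remains open, and the most direct way to lower ours is to sharpen Lemma 4.1. It is also open whether a subcubic bound can be attained deterministically, or for the total running time.
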